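# THE CLASSIFICATION OF TOTAL LEAST SQUARES PROBLEMS IN $AX\approx B$. A SHORT PROOF BASED ON TWO LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel divided the real total least squares (TLS) problems $AX\approx B$, with corrections measured in the Frobenius norm, into four sets. Their classification determines when a TLS solution exists, when the classical TLS algorithm finds one, and how the minimum norm solutions behave. We give a short, self-contained proof of the whole classification. One sum-of-squares identity reduces the TLS problem to two linear matrix equations, from which the assertions follow by elementary linear algebra. For every solvable problem the proof also gives a closed formula for the solution of minimal Frobenius norm.

**Key words.** total least squares (TLS), multiple right-hand sides, classification, minimum norm solution, linear matrix equations.

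**AMS subject classifications.** 15A24, 15A60, 65F20.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$. The *total least squares (TLS)* problem associated with $AX\approx B$ is

$$\min_{X,E,G}\ \big\|[\,G\,|\,E\,]\big\|_F\qquad\text{subject to}\qquad (A+E)X=B+G. \tag{1.1}$$

A matrix $X\in\mathbb R^{n\times d}$ is a *TLS solution* if it belongs to a triple $(X,E,G)$ attaining the minimum.

Golub and Van Loan [2] showed that the minimum may fail to be attained even for $d=1$. The monograph of Van Huffel and Vandewalle [12] treats $d>1$ for two special distributions of the singular values of $[B|A]$. It also presents the *classical TLS algorithm*, which returns a matrix for any data. The general case was classified by Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [3]; see also the thesis [10] and, for core problems, [5]. Their result is Theorem 2.2 below. A modified algorithm that finds some solution when one exists but the classical algorithm misses it was proposed in [4].

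The proof in [3] parametrizes candidate solutions by orthogonal matrices and examines the four sets separately. It uses the Eckart–Young–Mirsky theorem, a structure theorem for the orthogonal parameters, the CS decomposition, interlacing of singular values, a construction with Givens rotations, and a semicontinuity argument. We normalize the first $d$ rows of the parametrized basis instead of orthonormalizing its columns. The optimality conditions then become *linear*, and one pair of equations,

$$FZ=I_d,\qquad ZT=J,$$

covers all four sets. Here $F$ and $T$ are blocks of right singular vectors, and $J$ consists of columns of an identity matrix. Only the singular value decomposition (SVD) and basic properties of the pseudoinverse are assumed.

The individual tools are classical. Eliminating the correction for a fixed $X$ goes back at least to [2], and the formulation in terms of subspaces is discussed in [11]. Lemma 3.1 is the usual weight argument for Ky Fan's trace principle [1], with the remainder kept. Formula (4.1) is an instance of Penrose's common solution of two matrix equations [9]. The orthogonality argument behind (4.2) is standard; see, e.g., [6, Remark 2.1]. Solvability conditions and solution sets of TLS problems were also studied in [7, 13], and [8] announces a concise proof of a solvability criterion. We have not seen the full texts of these three papers, and we claim no priority for the solvability criterion or the description of the solution set. Our contribution is the short derivation of the complete classification.

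Section 2 states the theorem. Section 3 derives the two equations, and Section 4 obtains the theorem from them. Section 5 records two consequences, and Section 6 contains concluding remarks.

## 2. Preliminaries

We write $\mathcal R(\cdot)$ for the range, $\mathcal N(\cdot)$ for the null space, $\|\cdot\|$ for the 2-norm, and $(\cdot)^\dagger$ for the Moore–Penrose pseudoinverse. After appending zero rows we may assume $m\ge n+d$. No other condition is placed on the data. Fix an SVD

$$C\equiv[\,B\,|\,A\,]=U\Sigma V^T,\qquad V=[v_1,\dots,v_{n+d}],\qquad \sigma_1\ge\dots\ge\sigma_{n+d}\ge0,$$

and put

$$\mu\equiv\big(\sigma_{n+1}^2+\dots+\sigma_{n+d}^2\big)^{1/2}.$$

Define $q\in\{0,\dots,n\}$, $e\in\{1,\dots,d\}$, and $p\equiv n-q$ by

$$\sigma_j=\sigma_{n+1}\quad\Longleftrightarrow\quad p<j\le n+e. \tag{2.1}$$

Partition the last $q+d$ columns of $V$ as

$$M\equiv[v_{p+1},\dots,v_{n+d}]=\begin{bmatrix}F\\ H\end{bmatrix},\qquad F=[\,W\,|\,T\,],\qquad J\equiv\begin{bmatrix}0\\ I_{d-e}\end{bmatrix}\in\mathbb R^{(q+d)\times(d-e)},$$

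where $F$ has $d$ rows, $W$ has $q+e$ columns, and $T$ has $d-e$ columns. Thus

$$M^TM=I_{q+d},\qquad MJ=[v_{n+e+1},\dots,v_{n+d}],\qquad FJ=T.$$

In [3] the matrices $F,H,W,T$ are denoted by $V_{12}^{(q)},V_{22}^{(q)},W^{(q,e)},V_{12}^{(-e)}$. If $e=d$, then $T$ and $J$ have no columns, and the usual conventions for empty matrices apply.

**DEFINITION 2.1** (The four sets [3]). *Problem (1.1) belongs to*

- $\mathscr F_1$ *if* $\operatorname{rank}F=d$, $\operatorname{rank}T=d-e$, *and* $\operatorname{rank}W=e$;
- $\mathscr F_2$ *if* $\operatorname{rank}F=d$, $\operatorname{rank}T=d-e$, *and* $\operatorname{rank}W>e$;
- $\mathscr F_3$ *if* $\operatorname{rank}F=d$ *and* $\operatorname{rank}T<d-e$;
- $\mathscr S$ *if* $\operatorname{rank}F<d$.

If $\operatorname{rank}F=d$, then $\operatorname{rank}W+\operatorname{rank}T\ge d$. Hence $\operatorname{rank}W\ge e$, and equality forces $\operatorname{rank}T=d-e$. So every problem lies in exactly one of the sets, and $\mathscr F_1$ is characterized by $\operatorname{rank}F=d$ and $\operatorname{rank}W=e$.

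The classical TLS algorithm [3, Algorithm 1] finds the least $\kappa\ge0$ with two properties:

- the first $d$ rows of $[v_{n-\kappa+1},\dots,v_{n+d}]$ are linearly independent;
- either $\kappa=n$ or $\sigma_{n-\kappa}>\sigma_{n-\kappa+1}$.

Writing $F_\kappa$ for these $d$ rows and $H_\kappa$ for the remaining ones, it returns $-H_\kappa F_\kappa^\dagger$. If $\operatorname{rank}F=d$, then $\kappa=q$ by (2.1), and the output is

$$X^{(q)}\equiv-HF^\dagger .$$

**THEOREM 2.2** (The classification [3]). *For arbitrary real $A$ and $B$ the following assertions hold.*

(i) *The infimum in (1.1) equals $\mu$.*

(ii) *Problems in $\mathscr F_1\cup\mathscr F_2$ have a TLS solution. Problems in $\mathscr F_3\cup\mathscr S$ have none.*

(iii) *The output of the classical TLS algorithm is a TLS solution if and only if the problem is in $\mathscr F_1$. In that case it is minimal among the TLS solutions in both the 2-norm and the Frobenius norm, and it is the only Frobenius norm minimizer.*

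(iv) *Every problem in $\mathscr F_1\cup\mathscr F_2$ has a TLS solution of minimal 2-norm and a TLS solution of minimal Frobenius norm. There are problems in $\mathscr F_2$ for which no solution is minimal in both norms.*

## 3. Reduction to two linear equations

For $X\in\mathbb R^{n\times d}$ let $P_X$ be the orthogonal projector onto the range of $\left[\begin{smallmatrix}I_d\\-X\end{smallmatrix}\right]$. With $D\equiv[\,G\,|\,E\,]$, the constraint in (1.1) reads $(C+D)P_X=0$. It is satisfied, in particular, by $D=-CP_X$.

**LEMMA 3.1.** *Let $P$ be an orthogonal projector of rank $d$ in $\mathbb R^{n+d}$, and let $(C+D)P=0$. Then $\|D\|_F\ge\mu$, with equality if and only if $D=-CP$ and*

$$\mathcal R(MJ)\subseteq\mathcal R(P)\subseteq\mathcal R(M). \tag{3.1}$$

*Proof.* Put $w_j\equiv\|Pv_j\|^2\in[0,1]$. Then $\sum_jw_j=\operatorname{trace}P=d$ and $\|DP\|_F^2=\|CP\|_F^2=\sum_j\sigma_j^2w_j$. Therefore

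$$\|D\|_F^2-\mu^2=\|D(I-P)\|_F^2+\sum_{j\le n}(\sigma_j^2-\sigma_{n+1}^2)\,w_j+\sum_{j>n}(\sigma_{n+1}^2-\sigma_j^2)(1-w_j).$$

All terms on the right are nonnegative. By (2.1), they all vanish exactly when $D=DP=-CP$, $Pv_j=0$ for $j\le p$, and $Pv_j=v_j$ for $j>n+e$. The last two conditions are (3.1). □

**LEMMA 3.2.** *The infimum in (1.1) equals $\mu$.*

*Proof.* It is at least $\mu$ by Lemma 3.1. Let $Y\equiv[v_{n+1},\dots,v_{n+d}]$ and $Y_t\equiv Y+t\left[\begin{smallmatrix}I_d\\0\end{smallmatrix}\right]$. For all small $t\ne0$ the upper $d\times d$ block of $Y_t$ is nonsingular, so $\mathcal R(Y_t)=\mathcal R(P_{X_t})$ for some $X_t$. As $t\to0$,

$$P_{X_t}=Y_t(Y_t^TY_t)^{-1}Y_t^T\longrightarrow YY^T .$$

The norms of the admissible corrections $-CP_{X_t}$ thus tend to $\|CYY^T\|_F=\mu$. □

**LEMMA 3.3.** *The TLS solutions are exactly the matrices $X=-HZ$, where $Z\in\mathbb R^{(q+d)\times d}$ satisfies*

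$$FZ=I_d,\qquad ZT=J. \tag{3.2}$$

*Proof.* By Lemmas 3.1 and 3.2, $X$ is a TLS solution if and only if $P_X$ satisfies (3.1). The second inclusion in (3.1) says that, for some $Z$,

$$\begin{bmatrix}I_d\\-X\end{bmatrix}=MZ,\qquad\text{that is,}\qquad FZ=I_d,\quad X=-HZ. \tag{3.3}$$

Assume this. A vector lies in $\mathcal R(P_X)$ if and only if it equals $MZ$ times the vector of its first $d$ entries. The first $d$ rows of $MJ$ form $T$. Hence the first inclusion in (3.1) says that $MJ=MZT$, or equivalently $J=ZT$. □

Since $M$ has orthonormal columns, the matrix $Z$ in (3.3) is uniquely determined by $X$.

## 4. Proof of the classification

Assertion (i) of Theorem 2.2 is Lemma 3.2. The other three follow from (3.2).

### 4.1. Existence of a TLS solution—assertion (ii)

If (3.2) has a solution, then $\operatorname{rank}F=d$ and $\operatorname{rank}T=d-e$, because $I_d$ and $J$ have these ranks. Conversely, these rank conditions give $FF^\dagger=I_d$ and $T^\dagger T=I_{d-e}$. Since $FJ=T$, the matrix

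$$Z_*\equiv F^\dagger+(J-F^\dagger T)\,T^\dagger \tag{4.1}$$

then satisfies both equations in (3.2). The two rank conditions define $\mathscr F_1\cup\mathscr F_2$. □

### 4.2. The output of the classical TLS algorithm—assertion (iii)

Problems in $\mathscr S$ have no solution, so let $\operatorname{rank}F=d$. The output $X^{(q)}$ satisfies (3.3) with $Z=F^\dagger$. It is therefore a TLS solution if and only if $F^\dagger FJ=J$.

Now $F^\dagger F$ is the orthogonal projector onto $\mathcal N(F)^\perp$. The condition thus means that every vector in $\mathcal N(F)$ has its last $d-e$ entries equal to zero. In other words, the inclusion

$$\mathcal N(W)\times\{0\}\subseteq\mathcal N(F)$$

must be an equality. The two spaces have dimensions $q+e-\operatorname{rank}W$ and $q$. They coincide exactly when $\operatorname{rank}W=e$, that is, for problems in $\mathscr F_1$.

For the minimality, let $X$ and $Z$ satisfy (3.3), and let $y\in\mathbb R^d$. Then $\|y\|^2+\|Xy\|^2=\|Zy\|^2$, and likewise $\|y\|^2+\|X^{(q)}y\|^2=\|F^\dagger y\|^2$. The vector $(Z-F^\dagger)y$ lies in $\mathcal N(F)$ and so is orthogonal to $F^\dagger y$. Hence

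$$\|Xy\|^2=\|X^{(q)}y\|^2+\|(Z-F^\dagger)y\|^2. \tag{4.2}$$

Maximizing over unit vectors $y$ gives $\|X\|\ge\|X^{(q)}\|$. Summing over an orthonormal basis gives $\|X\|_F\ge\|X^{(q)}\|_F$, with equality only for $X=X^{(q)}$. □

### 4.3. Minimum norm solutions—assertion (iv)

For a problem in $\mathscr F_1\cup\mathscr F_2$, Lemma 3.3 and (ii) show that the TLS solutions form a nonempty affine subspace of $\mathbb R^{n\times d}$. Every norm attains its minimum on such a set.

To see that the minimizers can differ, take $n=d=2$ and

$$[\,B\,|\,A\,]=\operatorname{diag}(3,2,2,1)\,V^T,\qquad V=\frac1{\sqrt3}\begin{bmatrix}1&1&1&0\\1&0&-1&-1\\1&-1&0&1\\0&1&-1&1\end{bmatrix}.$$

Here $q=e=1$, $\operatorname{rank}W=2$, and $\operatorname{rank}T=1$, so the problem is in $\mathscr F_2$. It is incompatible and has $A^TB\neq0$, as required in [3].

Condition (3.1) reads $P_Xv_1=0$ and $P_Xv_4=v_4$. These equations prescribe the first row and the second column of $X$, respectively. The TLS solutions are

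$$X(t)=\begin{bmatrix}1&1\\t&1\end{bmatrix},\quad t\in\mathbb R,\qquad\text{with}\qquad X(t)X(t)^T=\begin{bmatrix}2&t+1\\t+1&t^2+1\end{bmatrix}.$$

The trace $t^2+3$ is minimal only at $t=0$. The largest eigenvalue equals $2$ at $t=-1$. It exceeds $2$ for every other $t$, because the off-diagonal entry is then nonzero. So the only Frobenius norm minimizer is $X(0)$, and the only 2-norm minimizer is $X(-1)$. This completes the proof of Theorem 2.2. □

## 5. Two consequences and the relationship to the original formulation

In [3] the candidate solutions are written as $-HQ_2(FQ_2)^{-1}$, where $Q_2\in\mathbb R^{(q+d)\times d}$ has orthonormal columns and $FQ_2$ is nonsingular. These are precisely the matrices $X$ in (3.3): put $Z=Q_2(FQ_2)^{-1}$, or, conversely, let $Q_2$ be an orthonormal basis of $\mathcal R(Z)$. Thus (4.2) gives the minimality of $X^{(q)}$ among all these candidates, as asserted in [3, Theorem 4.4]. The structure theorem on which the original proof rests also follows at once.

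**COROLLARY 5.1** ([3, Theorem 4.1]). *Let $Q=[Q_1|Q_2]$ be orthogonal of order $q+d$, where $Q_2$ has $d$ columns, and let $P=MQ_2Q_2^TM^T$. The correction $-CP$ has Frobenius norm $\mu$ if and only if*

$$[\,Q_1\,|\,Q_2\Psi\,]=\operatorname{diag}(Q',I_{d-e})$$

*for some orthogonal matrices $\Psi$ and $Q'$. Replacing $Q_2$ by $Q_2\Psi$ leaves the correction unchanged.*

*Proof.* By Lemma 3.1 the norm is $\mu$ if and only if $\mathcal R(J)\subseteq\mathcal R(Q_2)$. This holds if and only if some orthonormal basis $Q_2\Psi$ of $\mathcal R(Q_2)$ ends with the columns of $J$. An orthogonal matrix ends with these columns exactly when it has the stated block diagonal form. Finally, $P$ depends only on $\mathcal R(Q_2)$. □

For $\mathscr F_2$, the paper [3] leaves open both the uniqueness of minimum norm solutions and their practical computation. In the Frobenius norm, formula (4.1) answers both questions.

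**COROLLARY 5.2.** *For a problem in $\mathscr F_1\cup\mathscr F_2$, the TLS solutions form an affine space of dimension $qe$. Its unique element of minimal Frobenius norm is*

$$X_*\equiv-HZ_*=X^{(q)}(I_d-TT^\dagger)-HJT^\dagger .$$

*Proof.* The solutions of (3.2) are $Z=Z_*+\Delta$ with $F\Delta=0$ and $\Delta T=0$. Such matrices $\Delta$ correspond to the linear maps from $\mathcal R(T)^\perp$, of dimension $e$, to $\mathcal N(F)$, of dimension $q$. Since $X$ determines $Z$, the dimension is $qe$.

We have $\Delta^TF^\dagger=0$ and $\Delta(T^\dagger)^T=0$. So, in the trace inner product, $\Delta$ is orthogonal to both terms of $Z_*=F^\dagger(I_d-TT^\dagger)+JT^\dagger$. By (3.3),

$$d+\|X\|_F^2=\|Z\|_F^2=\|Z_*\|_F^2+\|\Delta\|_F^2,$$

which is minimal only for $\Delta=0$. □

## 6. Conclusions

The TLS problem (1.1) is equivalent to the linear system (3.2). The system is solvable exactly for problems in $\mathscr F_1\cup\mathscr F_2$. The classical TLS algorithm takes the minimum norm solution of the first equation, when there is one, and this solution satisfies the second equation exactly for problems in $\mathscr F_1$. For problems in $\mathscr F_2$, the additional term in (4.1) turns the classical output into the TLS solution of minimal Frobenius norm. All statements concern exact arithmetic; the sensitivity of the rank and multiplicity decisions has not been considered.

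## REFERENCES

[1] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations I*, Proc. Nat. Acad. Sci. USA, 35 (1949), pp. 652–655.

[2] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.

[3] I. Hnětynková, M. Plešinger, D. M. Sima, Z. Strakoš, and S. Van Huffel, *The total least squares problem in $AX\approx B$. A new classification with the relationship to the classical works*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 748–770.

[4] I. Hnětynková, M. Plešinger, and J. Žáková, *Modification of TLS algorithm for solving $\mathscr F_2$ linear data fitting problems*, Proc. Appl. Math. Mech., 17 (2017).

[5] I. Hnětynková, M. Plešinger, and J. Žáková, *Solvability classes for core problems in matrix total least squares minimization*, Appl. Math., 64 (2019), pp. 103–128.

[6] Q. Liu, Z. Jia, and Y. Wei, *A contribution to condition numbers of the multidimensional total least squares problem with linear equality constraint*, arXiv:2012.09534, 2020.

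[7] X.-G. Liu, *Solvability and perturbation analysis of the total least squares problem* (in Chinese), Acta Math. Appl. Sinica, 19 (1996).

[8] W. Luo, *A sufficient and necessary condition for the solvability of general total least squares problem*, Acta Sci. Natur. Univ. Pekinensis, 36 (2000), no. 1.

[9] R. Penrose, *A generalized inverse for matrices*, Proc. Cambridge Philos. Soc., 51 (1955), pp. 406–413.

[10] M. Plešinger, *The Total Least Squares Problem and Reduction of Data in $AX\approx B$*, Ph.D. thesis, Technical University of Liberec, 2008.

[11] S. Shklyar, *Consistency of the total least squares estimator in the linear errors-in-variables regression*, arXiv:1810.09667, 2018.

[12] S. Van Huffel and J. Vandewalle, *The Total Least Squares Problem: Computational Aspects and Analysis*, SIAM, Philadelphia, 1991.

[13] S. Yan and K. Huang, *The original TLS solution sets of the multidimensional TLS problem*, Int. J. Comput. Math., 73 (2000).
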